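# The price of adaptive random embeddings in bound-constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian embeddings are needed to minimize a function of a few variables over $[-1,1]^D$ when each random subspace passes through the best point found so far. This is the algorithm A-REGO of Cartis, Massart and Otemissov, whose guarantee for it is exponential in $D$. We show that $(\log D)^{2+o(1)}$ embeddings are necessary and sufficient on convex objectives. During the descent, however, variables that the objective ignores accumulate near their bounds and obstruct long steps. If the descent ends at a local minimizer at distance $\Delta$ from the set of better points, the next improvement takes
$$D^{(\Delta^2+o(1))\log D/\log\log D}$$
embeddings. Non-adaptive embeddings solve the same problems in polynomially many trials, so adaptivity can have a superpolynomial cost, even with one effective variable. Both rates hold for coordinate-aligned and for randomly rotated effective subspaces. In the aligned case, we also prove a quasi-polynomial upper bound for any fixed number of separated convex wells.

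## 1 Introduction

Consider the problem
$$f^*=\min_{x\in\mathcal X}f(x),\qquad \mathcal X=[-1,1]^D,\tag{P}$$
where $f$ varies only along an unknown subspace of dimension $d_e\ll D$. The X-REGO framework of Cartis, Massart and Otemissov [2] solves a sequence of reduced problems
$$\min_{y\in\mathbb R^d} f(Ay+p)\quad\text{subject to}\quad Ay+p\in\mathcal X,\tag{RPX}$$
each with a new $D\times d$ standard Gaussian matrix $A$. Its non-adaptive variant, N-REGO, keeps $p=0$. Its adaptive variant, A-REGO, moves $p$ to the best point found.

For a coordinate-aligned effective subspace, [2, Theorem 3.9] shows that N-REGO needs at most polynomially many embeddings. A-REGO is covered only by an estimate valid for every $p$ [2, Theorem 3.8]. That estimate is worse by a factor $2^{D-d_e}$, because $p$ might be a vertex. The true cost depends on the points that A-REGO actually visits, which suggests the following question.

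*What happens to the variables that $f$ ignores when the subspaces follow the best point, and how does this affect convergence?*

**Existing relevant literature.** Wang et al. [12] introduced Gaussian embeddings for this class of objectives, and Letham et al. [9] proposed the feasible formulation (RPX). Successive subspaces through the current point appear in [8, 11]. The sequel [3] to [2] treats general Lipschitz objectives, with success probability bounds that decay exponentially in $D$. Its dimension-independent results concern unconstrained problems. Poirion, Pokutta and Takeda [10] obtain rates for a Frank–Wolfe method on successive random sections of strongly convex sets, a class that excludes polytopes. We know of no earlier subexponential upper bound, and no earlier lower bound, for A-REGO on the box.

Our analysis of one step adapts the random sampling arguments of Clarkson and Shor [5] and Gärtner and Welzl [6]; see also [1]. We combine them with the classical device of building supermartingales from the backward heat equation.

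**Our contributions.** We consider objectives whose initial sublevel set consists of finitely many convex wells. For A-REGO started at the origin, we prove the following.

- Descending the first well takes $(\log D)^{2+o(1)}$ embeddings (Theorem 5.3). This settles the convex case, where N-REGO needs a power of $D$.
- Leaving the bottom of that well takes $\exp\big((\Delta^2+o(1))\log^2D/\log\log D\big)$ embeddings (Theorem 5.4). With two wells, this is also the total cost.
- For any fixed number of wells, the total cost is at most $\exp((\log D)^{2+o(1)})$ (Theorem 5.4).
- The first two rates persist under the random rotations used to generate the test problems of [2] (Theorem 5.6).

**Paper outline.** Section 2 gives the setting. Section 3 studies one reduced problem, and Section 4 follows the ignored variables over many embeddings. Section 5 derives the convergence rates and Section 6 concludes. Three technical proofs are in the appendices.

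**Notation.** We write $m=D-d_e$ and $\ell=\log m$, and let $D\to\infty$ with all other data fixed. "With high probability" (w.h.p.) means with probability tending to one. All $o(\cdot)$ terms are deterministic. The letter $Z$ denotes a standard normal variable, and $\|\cdot\|$ the Euclidean or operator norm.

## 2 Preliminaries

### 2.1 Objectives with convex wells

Until Section 5.3, we write $x=(z,q)$, with $z\in\mathcal Z=[-1,1]^{d_e}$ and $q\in[-1,1]^m$, and take $f(x)=g(z)$. The coordinates of $q$ are called *idle*.

**Assumption 2.1.** We have $d\ge d_e$ and $\epsilon>0$, and $g$ is continuous with $g(0)>f^*+\epsilon$. Moreover:

1. The set $\{z\in\mathcal Z:g(z)\le g(0)\}$ is a union of disjoint compact convex sets $\Omega_1,\dots,\Omega_J$, the *wells*, and $g$ is convex on each.
2. The origin lies in $\Omega_1$ and does not minimize $g$ there.
3. If $\min_{\Omega_i}g\ge f^*+\epsilon$, then $g(z)-g(\bar z_i)\ge\kappa\|z-\bar z_i\|^2$ on $\Omega_i$, for some $\bar z_i\in\Omega_i$ and $\kappa>0$.

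Every continuous convex $g$ with $g(0)>f^*+\epsilon$ qualifies, with $J=1$. We call $\Omega_i$ *deceptive* if $\min_{\Omega_i}g>f^*+\epsilon$. Put
$$\gamma_i=\max\{f^*+\epsilon,\ \min\nolimits_{\Omega_i}g\},\qquad G_i=\{z\in\Omega_i:g(z)\le\gamma_i\}.$$
Then $0\notin G_1$, and there is a constant $\mu$ such that
$$\operatorname{dist}(z,G_i)\le\mu\sqrt{g(z)-\gamma_i}\qquad(z\in\Omega_i\setminus G_i).\tag{2.1}$$
For the wells in item 3, this is immediate. For the others, moving towards a minimizer gives $\operatorname{dist}(z,G_i)=O(g(z)-\gamma_i)$, and $g$ is bounded on $\Omega_i$.

### 2.2 The A-REGO algorithm

Start from $p^0=0$. At iteration $k$, draw $A^k$ and solve (RPX) exactly with $p=p^{k-1}$. Take a solution $y^k$ of least norm, and set $p^k=p^{k-1}+A^ky^k$. The point therefore moves only when $f$ strictly decreases. Let $K$ be the first $k$ with $f(p^k)\le f^*+\epsilon$.

Split $A$ into its first $d_e$ rows $B$ and its remaining rows $C$, and write $c_j^T$ for the rows of $C$. *Constraint $j$* is the inequality $|q_j+c_j^Ty|\le1$. These $m$ constraints define a polytope $\mathcal P\subset\mathbb R^d$, and we set $R=\max_{y\in\mathcal P}\|y\|$.

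Write $u_j=1-|q_j|$ and define
$$\pi(q_j,h)=\mathbb P[|q_j+hZ|>1],\qquad V(q,h)=\sum_{j=1}^m\pi(q_j,h).$$
Thus $V(q,h)$ is the expected number of constraints violated by a fixed vector of length $h$. It is nondecreasing in $h$. For $0<h\le1$,
$$\mathbb P[Z>u_j/h]\le\pi(q_j,h)\le\min\{2/3,\ e^{-u_j^2/(2h^2)}\}.\tag{2.2}$$

## 3 Estimating the effect of one reduced problem

### 3.1 The probability of a long step

**Lemma 3.1.** *For every $q\in[-1,1]^m$, every fixed $y$ with $\|y\|\le1$, and every $v>0$,*
$$\mathbb P[y\in\mathcal P]\ge e^{-2V(q,\|y\|)},\qquad \mathbb P[V(q,R)\ge v]\le(2em)^de^{-v}.$$

*Proof.* The first bound follows from independence and $1-\pi\ge e^{-2\pi}$ on $[0,2/3]$.

Almost surely, $R$ is attained at a vertex of $\mathcal P$. There are at most $(2m)^d$ candidate vertices $y$, each determined by $d$ rows and $d$ signs. Given these rows, $y$ satisfies the other constraints with probability at most $e^{d-V(q,\|y\|)}$. A union bound completes the proof. ∎

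Since $V(q,\ell^{-1/3})\ge m\,\mathbb P[Z>\ell^{1/3}]=m^{1-o(1)}$, we obtain, for large $m$ and all $q$,
$$\mathbb P[R\ge\ell^{-1/3}]\le e^{-\sqrt m}.\tag{3.1}$$

**Lemma 3.2.** *Fix $z\in\mathcal Z$ and a nonempty relatively open set $O\subset\mathcal Z$ at distance $\Delta>0$ from $z$. Let $\tau$ be the probability that $z+By\in O$ for some $y\in\mathcal P$. As $h\to0$, uniformly in $m$ and $q$,*
$$e^{-(\Delta^2+o(1))/(2h^2)-2V(q,h)}\le\tau\le e^{-(\Delta^2-o(1))/(2h^2)}+(2em)^de^{-V(q,h)}.$$
*The same bounds hold if we also require $\|y\|\le1$.*

*Proof.* For the lower bound, take $y=he_1$. For each $\eta>0$, the part of $O$ within distance $\Delta+\eta$ of $z$ has positive volume. Integrate the Gaussian density of $z+By$ over that part, and use Lemma 3.1 and the independence of $B$ and $C$.

For the upper bound, note that success requires $\|B\|\ge\Delta/h$ or $R\ge h$. ∎

**Corollary 3.3.** *Let $\rho=\operatorname{dist}(0,\{g<f^*+\epsilon\})$. W.h.p., the number of embeddings that N-REGO needs to find an $\epsilon$-minimizer lies between $D^{a}$ and $D^{\rho^2+o(1)}$, for some constant $a>0$.*

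*Proof.* Apply Lemma 3.2 at the origin. For the upper bound, take $O=\{g<f^*+\epsilon\}$ and $h^2=1/(2\ell)$, so that $V(0,h)\le1$. For the lower bound, slightly increase $\epsilon$ in the definition of $O$ and take $h^2=1/\ell$, so that $V(0,h)=m^{1/2-o(1)}$. ∎

The polynomial upper bound is essentially due to [2], and is included for comparison.

### 3.2 The distribution of a convex step

Let $\mathcal Y$ be a compact convex subset of the unit ball of $\mathbb R^d$, and let $\phi$ be continuous and convex on $\mathcal Y$. The pair $(\mathcal Y,\phi)$ may be random, but is independent of $C$. For $S\subset\{1,\dots,m\}$, let $y_S$ be the least-norm minimizer of $\phi$ among the points of $\mathcal Y$ satisfying the constraints in $S$, if such points exist. Put
$$y=y_{\{1,\dots,m\}},\qquad h=\|y\|,\qquad q'=q+Cy.$$
Let $I$ be the set of constraints tight at $y$, with the convention $I=\emptyset$ if $y=0$.

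**Definition 3.4.** The move $q\mapsto q'$ is a *descent step* if $\mathcal Y$ always contains $0$. An *escape step* is such a move for an arbitrary $\mathcal Y$, conditioned on an event of positive probability on which $y$ exists and which is determined by $(\mathcal Y,\phi,y)$.

**Lemma 3.5.**

*(a) In both kinds of step, $|I|\le d$ almost surely. Given $(h,I)$, the coordinates $q_j'$ with $j\notin I$ are independent, and $q'_j$ has the law of $q_j+hZ$ conditioned to lie in $[-1,1]$.*

*(b) In a descent step, $\mathbb E\,e^{V(q,h)/2}\le5^d$.*

*(c) For each $\eta>0$ there is $n_0(\eta,d)$ such that, in a descent step, every set $S$ of size $n\ge n_0$ and every $t>0$ satisfy*
$$\mathbb E\Big[(1-h^2/t)_+^{\eta n}\exp\Big(\sum_{j\in I\cap S}\frac{u_j^2}{2t}\Big)\Big]\le1.$$

*Proof.* (a) Almost surely, no $d+1$ equations $c_j^Ty=\pm1-q_j$ with distinct indices have a common nonzero solution. Hence $|I|\le d$.

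For a fixed set $L$, let $\mathcal E_L$ be the event that $y_L$ exists, is nonzero, and makes every constraint in $L$ tight. By convexity, deleting slack constraints does not change the least-norm minimizer. Therefore
$$\{y\ne0,\ I=L\}=\mathcal E_L\cap\{|q_j+c_j^Ty_L|<1\text{ for all }j\notin L\},\tag{3.2}$$
and $y=y_L$ on this event. The rows outside $L$ are independent of $(\mathcal Y,\phi,y_L,\mathcal E_L)$. This gives the stated law conditionally on $(\mathcal Y,\phi,y,I)$, the case $y=0$ being trivial. The conditioning in an escape step does not change that law.

(b) Delete each constraint independently with probability $1/2$, and apply (3.2) to the remaining problem. Writing $\pi_j=\pi(q_j,\|y_L\|)$, we obtain
$$\sum_{|L|\le d}2^{-|L|}\,\mathbb E\Big[\mathbf 1_{\mathcal E_L}\prod_{j\notin L}(1-\pi_j/2)\Big]\le1.$$
Since $(1-\pi_j)e^{\pi_j/2}\le1-\pi_j/2$, identity (3.2) for the full problem gives $\mathbb E\,e^{V(q,h)/2}\le1+(2\sqrt e)^d\le5^d$.

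(c) See Appendix A. ∎

## 4 The idle coordinates near the boundary

A *walk* is an adapted sequence $q^0=0,q^1,\dots$ in which each move, conditionally on the past, is a descent step or an escape step. The past determines which kind it is, and at most $J$ escape steps occur. Let $h_k$ be the length of step $k$, and put
$$\sigma_k=\sum_{i\le k}h_i^2,\qquad V_k=V(q^{k-1},h_k),\qquad \lambda(T)=\sqrt\ell\,e^{2\ell^2T-\ell},\qquad\lambda_k=\lambda(\sigma_k).$$
In particular, $\lambda_k=\lambda_{k-1}e^{2\ell^2h_k^2}$.

Informally, the idle coordinates behave like reflected Brownian motions at time $\sigma_k$, and $\lambda_k$ is their number per unit length at the boundary. The next theorem gives the form of this statement that we need.

**Theorem 4.1.** *For any walk, the following hold w.h.p. Every descent step $k\le\ell^4$ has $V_k\le10\log\ell$. For all $k\le\ell^4$ with $\ell^{-d}\le\lambda_k\le\ell^4$, all $h\in[\ell^{-4},\ell^{-1}\log\ell]$, and $T=\sigma_k+h^2$,*
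$$V(q^k,h)\le\ell^{o(1)}h\lambda(T)+o(\log\ell),\tag{4.1}$$
$$h\lambda(T)\le\ell^{o(1)}\Big(1+V(q^k,h)+h\sum_{\text{escape steps }i\le k}\frac{V_i}{\sqrt{T-\sigma_i}}\Big).\tag{4.2}$$

The proof uses the periodic heat kernel
$$\psi_t(x)=t^{-1/2}\sum_{n\text{ odd}}e^{-(x-n)^2/(2t)},\qquad 0<t\le1.$$
It is even and $2$-periodic. By the Jacobi triple product, it is increasing on $[0,1]$. Moreover, $\mathbb E\,\psi_{t-h^2}(x+hZ)=\psi_t(x)$ for $h^2<t$, and $\sqrt t\,\psi_t(1)$ increases with $t$. For $|x|\le1$ and $u=1-|x|$,
$$t^{-1/2}e^{-u^2/(2t)}\le\psi_t(1)e^{-u^2/(2t)}\le\psi_t(x)\le3t^{-1/2}e^{-u^2/(2t)}.\tag{4.3}$$
The middle inequality follows by pairing the terms symmetric about the nearest endpoint. The last follows from $(u+2n)^2\ge u^2+4n^2$ for $n\ge0$.

**Lemma 4.2.** *Let $|x|\le1$, and let $x'$ have the law of $x+hZ$ conditioned to lie in $[-1,1]$. Let $t\le1$ and $t'=t-h^2>0$. For each $\eta\in(0,1)$ there is a constant $\kappa_\eta$, depending only on $\eta$, such that*
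$$(t'/t)^\eta\psi_t(x)-\kappa_\eta\,\pi(x,h)\,(t'^{-1/2}-t^{-1/2})\le\mathbb E\,\psi_{t'}(x')\le\psi_t(x).$$

*Proof.* See Appendix B. ∎

**Proof of Theorem 4.1.** The bound on $V_k$ follows from Lemma 3.5(b) and a union bound. For the other claims, put
$$N(q,h)=\sum_je^{-u_j^2/(2h^2)},\qquad\Lambda(T)=m\psi_T(0).$$
We first take $T$ in the grid $\ell^{-10}\mathbb Z\cap(0,1]$, write $t_k=T-\sigma_k$, and fix $\delta\in(0,1)$ and $\eta=\delta/20$. We use Ville's inequality: a nonnegative supermartingale ever exceeds $\ell^{11}$ times its initial value with probability at most $\ell^{-11}$.

*Step 1: an upper bound.* For a set $S$ of fixed size $n\ge n_0(\eta,d)$, let
$$X_k^S=t_k^{\eta n+d/2}\prod_{j\in S}\psi_{t_k}(q_j^k).$$
Set $X_k^S$ to zero permanently once $t_k\le0$, or once an escape step has a tight constraint in $S$.

Condition on the past and on the length and tight set of step $k$. By Lemmas 3.5(a) and 4.2, the factors with $j\notin I$ are independent and do not increase in expectation. For $j\in I$, (4.3) gives
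$$\frac{\psi_{t_k}(1)}{\psi_{t_{k-1}}(q_j^{k-1})}\le\Big(\frac{t_{k-1}}{t_k}\Big)^{1/2}e^{u_j^2/(2t_{k-1})},$$
with $u_j$ evaluated before the step. Since $|I|\le d$, Lemma 3.5(c) shows that $X^S$ is a supermartingale. Hence, w.h.p., $\sum_SX_k^S\le\ell^{11}\Lambda(T)^n$ for all $k$ and all grid points $T$.

For numbers $x_j\in[0,1]$, choosing the indices one at a time shows that
$$n!\sum_{|S|=n}\prod_{j\in S}x_j\ge\Big(\sum_jx_j-n\Big)_+^n.$$
Apply this to the terms of $N(q^k,\sqrt{t_k})$, omitting the at most $dJ$ indices that were tight in an escape step. For $t_k\ge\ell^{-9}$, (4.3) yields
$$N(q^k,\sqrt{t_k})\le dJ+n+n\,\ell^{\,9\eta+(11+9d/2)/n}\sqrt{t_k}\,\Lambda(T).$$
Taking $n$ large in terms of $\delta$ gives
$$N(q^k,\sqrt{t_k})\le\ell^\delta\sqrt{t_k}\,\Lambda(T)+O_\delta(1).\tag{4.4}$$

*Step 2: a lower bound.* Let $b\in[\ell^{-9}/2,T]$ be a power of two. For $t\ge b$, set $w_t=\frac16b^{1/2+\eta}t^{-\eta}\psi_t$. By (4.3), $w_t(q_j)\le\frac12e^{-u_j^2/(2t)}$. Define
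$$H_k=2\kappa_\eta\sqrt b\sum_{i\le k}V_i\,(t_i^{-1/2}-t_{i-1}^{-1/2}),\qquad W_k=e^{-H_k}\prod_j\big(1-w_{t_k}(q_j^k)\big),$$
with $W_k=0$ once $t_k<b$.

Condition as in Step 1. A factor with $j\in I$ does not increase, because $\psi_{t_k}(1)\ge\psi_{t_{k-1}}(q_j^{k-1})$. By Lemma 4.2, a factor with $j\notin I$ is multiplied in expectation by at most
$$1+2\kappa_\eta\sqrt b\;\pi(q_j^{k-1},h_k)\,(t_k^{-1/2}-t_{k-1}^{-1/2}).$$
These factors are independent, so $W$ is a supermartingale. Thus, w.h.p., $W_k\le\ell^{11}e^{-mw_T(0)}$ for all $k$, $T$ and $b$. Using $1-w\ge e^{-2w}$, we obtain, for $t_k\ge b$,
$$N(q^k,\sqrt{t_k})\ge\tfrac16b^{1/2+\eta}\Lambda(T)-11\log\ell-H_k.$$

Choose $b$ with $b\le t_k\le2b$. By telescoping, the descent steps contribute $O_\delta(\log\ell)$ to $H_k$. Therefore, for $k\le\ell^4$ and $t_k\ge\ell^{-9}$,
$$N(q^k,\sqrt{t_k})\ge\ell^{-\delta}\sqrt{t_k}\,\Lambda(T)-O_\delta\Big(\log\ell+\sqrt{t_k}\sum_{\text{escape steps }i\le k}V_it_i^{-1/2}\Big).\tag{4.5}$$

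*Step 3: conclusion.* In the range of the theorem, $x=2\ell^2T-\ell$ is $O(\log^2\ell)$. Hence $1/(2T)=\ell-x+o(1)$ and $\Lambda(T)=\Theta(\lambda(T))$. Rounding $T$ to the grid changes $h$, $\lambda(T)$ and each $T-\sigma_i$ by a factor $1+o(1)$. Since $N$ increases with $h$, bounds (4.4) and (4.5) extend off the grid up to constant factors.

Now (4.4) and $V\le N$ give the upper estimate for $V$. For the lower estimate, apply (4.5) at $h'=h(1+\log^{-2}\ell)^{-1/2}$. This changes $\lambda(T)$ by a factor at most $e^2$. Since $\mathbb P[Z>x]=\Theta(e^{-x^2/2}/(1+x))$ for $x\ge0$, (2.2) gives $N(q,h')=O(\log\ell)\,V(q,h)$.

Finally, let $\delta\to0$ so slowly that the failure probabilities still vanish and the constants depending on $\delta$ are $o(\log\ell)$. ∎

## 5 The rate of global convergence of A-REGO

Assumption 2.1 is in force throughout this section.

### 5.1 Reduction to a walk

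We make four modifications to the algorithm.

1. Add the constraint $\|y\|\le1$ to (RPX). By (3.1), w.h.p. this changes none of the first $e^{\ell^3}$ iterations, which exceeds all our upper bounds.

2. Delete the iterations in which the algorithm waits at the minimizer of a deceptive well. Given the remaining trajectory, each waiting time is geometric, with parameter equal to the probability of an improvement from that point. After termination, append steps of length zero.

3. At $z\in\Omega_i\setminus G_i$, use the descent step with $\phi(y)=g(z+By)$ and $\mathcal Y_i=\{y:\|y\|\le1,\ z+By\in\Omega_i\}$. W.h.p., all such steps with $k\le\ell^4$ satisfy
$$R<\ell^{-1/3},\qquad\|B\|\le\log\ell.\tag{5.1}$$
No other well is then within reach, so these steps agree with A-REGO.

4. At the minimizer $z$ of a deceptive well, choose uniformly a well $\Omega_l$ containing a smaller value. Take the escape step with the same $\phi$ and the set $\mathcal Y_l$, conditioned on $\phi(y)<g(z)$.

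To justify the last modification, note that an improving A-REGO step into $\Omega_l$ equals the solution for $\mathcal Y_l$. Also, an improvement within $\Omega_l$ is no more likely than an improvement overall. Hence the law of the true step, given an improvement, is at most $J$ times the law in item 4. There are at most $J$ such steps, so probabilities before this modification are at most $J^J$ times those after it.

The result is a walk in the sense of Section 4. Any statement that holds w.h.p. for its first $\ell^4$ steps transfers to A-REGO with the waiting iterations deleted.

**Lemma 5.1.** *W.h.p., $\ell^{-d}\le\lambda_k\le\ell^{3+o(1)}$ for all $1\le k\le\ell^4$, and $\lambda_k\le\ell^{1+o(1)}\sqrt k$ for those $k$ before the first escape step. Moreover, each escape step in this range is conditioned on an event of probability at least $\exp(-\ell^{2+o(1)})$.*

*Proof.* *The first step.* By (5.1), the first step ends outside $G_1$. Some idle constraint is tight: otherwise, by convexity and the surjectivity of $B$, the step would minimize $g$ on $\Omega_1$. Thus, w.h.p.,
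$$h_1^{-2}\le\max_j\|c_j\|^2\le2\ell+2d\log\ell,$$
which gives $\lambda_1\ge\ell^{-d}$. Next, if $\lambda(T)=\ell\log^2\ell$, then $V(0,\sqrt T)=2m\,\mathbb P[Z>T^{-1/2}]=\Theta(\log^2\ell)$. Since $V_1\le10\log\ell$, we get $\lambda_1\le\ell\log^2\ell$.

*A recursion.* Let $k\ge2$ and $h_k>0$. Suppose that $\lambda_{k-1}\le\ell^4$, and that $V_i\le\ell^{2+o(1)}$ for all escape steps $i\le k$. Then $h_k<\ell^{-1}\log\ell$. Otherwise, (4.2) at time $k-1$ with $h=\ell^{-1}\log\ell$ would give $\ell^{-d-1}e^{2\log^2\ell}\le\ell^{2+o(1)}$. Taking $h=h_k$ in (4.2) now yields
$$h_k\lambda_k\le\ell^{o(1)}\Big(1+V_k+h_k\sum_{\text{escape steps }i<k}\frac{V_i}{\sqrt{\sigma_k-\sigma_i}}\Big).\tag{5.2}$$
If $h_k<\ell^{-4}$, this holds trivially because $h_k\lambda_k\le2$. We also have
$$\lambda_k^2-\lambda_{k-1}^2=\lambda_k^2(1-e^{-4\ell^2h_k^2})\le4\ell^2(h_k\lambda_k)^2.\tag{5.3}$$
Before the first escape step, the right side of (5.3) is at most $\ell^{2+o(1)}$. Induction on $k$ gives $\lambda_k^2\le k\ell^{2+o(1)}$, which maintains the hypothesis $\lambda_k\le\ell^4$.

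*Escape steps.* We use induction on the number of escape steps. This number is bounded, so the $o(1)$ terms and exceptional events accumulate only a bounded number of times.

Suppose that step $k$ is an escape step and $\lambda_{k-1}\le\ell^{3+o(1)}$. By (4.1), $V(q^{k-1},1/\ell)\le\ell^{2+o(1)}$. The improving points of the chosen well form a nonempty relatively open set, and only finitely many such sets and starting points can arise. Lemma 3.2 with $h=1/\ell$ shows that the conditioning event has probability at least $\exp(-\ell^{2+o(1)})$. Dividing the second bound of Lemma 3.1 by this probability, we find that $V_k\le\ell^{2+o(1)}$ w.h.p.

We may therefore use (5.2) for this step and for the descent steps that follow it. Let $k$ be any of these steps. If $\sigma_k-\sigma_i\le\ell^{-2}$ for the latest escape step $i<k$, then $\lambda_k\le e^2\lambda_i$. Otherwise the sum in (5.2) is at most $\ell^{3+o(1)}$, so
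$$\lambda_k\le\ell^{3+o(1)}\qquad\text{or}\qquad h_k\lambda_k\le\ell^{o(1)}(1+V_k).$$
Consider the second alternative. For an escape step, it gives $\lambda_k\le\ell^{3+o(1)}$ if $h_k\ge1/\ell$, while $\lambda_k\le e^2\lambda_{k-1}$ if $h_k<1/\ell$. For a descent step, it gives $\lambda_k^2\le\lambda_{k-1}^2+\ell^{2+o(1)}$ by (5.3).

Consequently $\lambda_k^2\le\ell^{6+o(1)}+k\ell^{2+o(1)}\le\ell^{6+o(1)}$ until the next escape step. This completes the induction. ∎

**Lemma 5.2.** *Fix $\alpha\in[1,4)$. W.h.p., at most $\ell^{\alpha+o(1)}$ of the descent steps $2\le k\le\ell^4$ before termination have $\lambda_{k-1}\le\ell^\alpha$.*

*Proof.* By (4.1), there are deterministic $r=\ell^{-\alpha-o(1)}$ and $v=o(\log\ell)$ such that, w.h.p., all these steps satisfy $V(q^{k-1},r)\le v$. Consider any descent step satisfying this inequality, starting at $z\in\Omega_i\setminus G_i$.

Let $z^*$ be the point of $G_i$ nearest to $z$, and let $y^*$ be the least-norm solution of $By^*=z^*-z$. By [4, Theorem 3.7], $\|z^*-z\|^2/\|y^*\|^2$ has the $\chi^2_{d-d_e+1}$ distribution. Hence $\|y^*\|\le\|z^*-z\|$ with probability at least $0.3$.

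Put $\theta=\min\{1,r/\|z^*-z\|\}$. By Lemma 3.1, the point $\theta y^*$ is feasible with probability at least $0.3e^{-2v}$. If it is feasible and $\theta=1$, the step reaches $G_i$. If it is feasible and $\theta<1$, convexity and (2.1) show that $\sqrt{(g-\gamma_i)_+}$ decreases by at least $r/(2\mu)$.

No well is entered twice, so these outcomes occur $O(1/r)$ times in total. The expected number of steps under consideration is therefore $O(e^{2v}/r)=\ell^{\alpha+o(1)}$. Markov's inequality finishes the proof. ∎

### 5.2 Descent and escape times

Let $K_1$ be the first $k$ with $f(p^k)\le\gamma_1$. If $\Omega_1$ is not deceptive, then $K_1=K$.

**Theorem 5.3 (Descent).** *W.h.p., $K_1=(\log D)^{2+o(1)}$ and $\lambda_{K_1}=\ell^{2+o(1)}$. In particular, if $g$ is convex, then w.h.p.*
$$K=(\log D)^{2+o(1)}.$$

*Proof.* Fix $\delta\in(0,1)$. For $k\le\min\{K_1,\ell^{2+\delta}\}$, Lemma 5.1 gives $\lambda_k\le\ell^{2+2\delta/3}$. By Lemma 5.2, there are at most $\ell^{2+2\delta/3+o(1)}$ such steps, so $K_1<\ell^{2+\delta}$. As $\delta$ is arbitrary, $K_1\le\ell^{2+o(1)}$. Lemma 5.1 then gives $\lambda_{K_1}\le\ell^{2+o(1)}$.

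It follows that
$$\sigma_{K_1}-\sigma_1=\frac{\log(\lambda_{K_1}/\lambda_1)}{2\ell^2}=O(\ell^{-2}\log\ell).$$
By (5.1) and the Cauchy–Schwarz inequality,
$$0<\operatorname{dist}(0,G_1)\le\log\ell\,\Big(\ell^{-1/3}+\sqrt{K_1(\sigma_{K_1}-\sigma_1)}\Big).$$
Thus $K_1\ge\ell^{2-o(1)}$. Finally, if $\lambda_{K_1}\le\ell^{2-\delta}$, then Lemma 5.2 and the monotonicity of $\lambda_k$ would give $K_1\le\ell^{2-\delta+o(1)}$, a contradiction. ∎

When $\Omega_1$ is deceptive, let $K_2$ be the first $k$ with $f(p^k)<g(\bar z_1)$, and put
$$\Delta=\operatorname{dist}\big(\bar z_1,\ \{z\in\mathcal Z:g(z)<g(\bar z_1)\}\big)>0.$$

**Theorem 5.4 (Escape and global convergence).** *If $\Omega_1$ is deceptive, then w.h.p.*
$$\log K_2=(\Delta^2+o(1))\frac{\log^2D}{\log\log D},\qquad\log K=(\log D)^{2+o(1)}.$$
*If $\Omega_1$ is the only deceptive well, the first formula also holds for $K$.*

*Proof.* At time $K_1$, the algorithm is w.h.p. at a point $(\bar z_1,q)$, and no escape step has occurred. Fix $\theta>0$ and set $h^2=\theta\log\ell/(2\ell^2)$. Theorems 4.1 and 5.3 give
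$$V(q,h)=\ell^{o(1)}\,h\,\lambda_{K_1}e^{2\ell^2h^2}=\ell^{1+\theta+o(1)}.\tag{5.4}$$

Given $q$, the waiting time $K_2-K_1$ is geometric. Its parameter $\tau$ is bounded by Lemma 3.2, with $O=\{g<g(\bar z_1)\}$ and $1/(2h^2)=\ell^2/(\theta\log\ell)$.

For $\theta<1$, (5.4) is $o(\ell^2/\log\ell)$, so the lower bound on $\tau$ gives
$$-\log\tau\le(\Delta^2+o(1))\frac{\ell^2}{\theta\log\ell}.$$
For $\theta>1$, the term $(2em)^de^{-V(q,h)}$ is negligible, and the upper bound on $\tau$ gives the reverse inequality. Letting $\theta\to1$ from both sides proves the formula for $K_2$.

By Lemma 5.1 and Lemma 5.2 with $\alpha=7/2$, the walk terminates within $\ell^4$ steps. By Lemma 5.1, each of the at most $J$ deleted waiting times is w.h.p. at most $\exp(\ell^{2+o(1)})$. Together with $K\ge K_2$, this proves the formula for $K$. If no other well is deceptive, there is only one waiting time, and $K\le K_2+\ell^4$. ∎

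**Example 5.5.** Take $d_e=1$, any fixed $d\ge1$, any $\epsilon\in(0,1)$, and
$$g(z)=\min\{(z-\tfrac12)^2,\ 100(z+\tfrac12)^2-1\}.$$
Here $\bar z_1=1/2$ and $\Delta=0.9$. W.h.p., N-REGO finds an $\epsilon$-minimizer within $D^{1/4}$ embeddings, whereas A-REGO takes $D^{(0.81+o(1))\log D/\log\log D}$.

### 5.3 Randomly rotated effective subspaces

**Theorem 5.6.** *Let $f(x)=g(U^Tx)$, where $U$ is uniformly distributed among $D\times d_e$ matrices with orthonormal columns and is independent of the embeddings. Let Assumption 2.1 hold with $\mathcal Z=\mathbb R^{d_e}$ and $f^*=\min g$. Then Corollary 3.3 and the formulas for $K_1$ and $K_2$ in Theorems 5.3 and 5.4 remain valid.*

*Proof.* See Appendix C. ∎

## 6 Conclusions and future work

Following the best point reduces the cost of descending a convex well from a power of $D$ to about $\log^2D$ embeddings. The same descent leaves a density of about $\log^2D$ idle coordinates at the boundary, and this makes the next long step superpolynomially unlikely. For the objectives studied here, the exponential bound of [2] can thus be replaced by a quasi-polynomial one, but not by a polynomial one.

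Our results assume fixed $d$, exact subproblem solutions and a start at the centre. They are asymptotic, and we make no claim about the dimension at which the two variants cross over. Inexact solvers, growing $d$ and nonconvex wells remain to be analysed.

## Appendix A: Proof of Lemma 3.5(c)

Put $\nu=\eta n-1$, and assume $\nu\ge d^2+4$. Let $s=h^2/t$ and $\zeta=\sum_{j\in I\cap S}u_j^2/h^2$, with $\zeta=0$ if $h=0$. With $X=(1-s)_+^\nu e^{s\zeta/2}$, the integrand is
$$(1-s)_+X\le1-\min(s,1)+(X-1)_+.$$
It therefore suffices to show that $\mathbb E(X-1)_+\le\mathbb E\min(s,1)$.

Suppose $X>1$. Then $0<s<1$, and $\zeta>2\nu$ because $X\le e^{s(\zeta/2-\nu)}$. Hence $L=\{j\in I\cap S:u_j\ge h\}$ is nonempty. Every tight constraint satisfies $u_j\le\|c_j\|h$, so
$$2\nu<\zeta\le Q_L:=d+\sum_{j\in L}\|c_j\|^2.$$

Almost surely, $y_{L^c}$ violates some constraint $j\in L$. Otherwise it would equal $y\ne0$ and make the constraints in $L$ tight, which has probability zero because it is independent of their rows. For this $j$, we have $\|c_j\|\,\|y_{L^c}\|>u_j\ge h$. Thus
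$$s\le Q_Ls_L,\qquad\text{where } s_L=\min\{1,\|y_{L^c}\|^2/t\}.$$

Maximizing over $s$ gives $X\le e^{Q_L/2}(2\nu/(eQ_L))^\nu$. Also, $X-1\le X\log X\le XsQ_L$. Summing over the possible sets $L$, we obtain
$$(X-1)_+\le\sum_{L\subset S,\ 1\le|L|\le d}\mathbf 1_{\{Q_L>2\nu\}}\,Q_L^2\,e^{Q_L/2}\Big(\frac{2\nu}{eQ_L}\Big)^\nu s_L.$$

For fixed $L$, the variables $Q_L$ and $s_L$ are independent. Since $Q_L-d\sim\chi^2_{d|L|}$, the density of $Q_L$ at $w>2\nu$ is $O_d(w^{d^2}e^{-w/2})$. The factor multiplying $s_L$ therefore has expectation $O_d(\nu^{d^2+3}e^{-\nu})$.

Given $y_{L^c}$, all constraints in $L$ hold at that point with probability at least $3^{-d}$, by (2.2). In that case $y=y_{L^c}$. Hence $\mathbb E\,s_L\le3^d\,\mathbb E\min(s,1)$, and
$$\mathbb E(X-1)_+\le O_d\big(n^d\nu^{d^2+3}e^{-\nu}\big)\,\mathbb E\min(s,1).$$
The coefficient tends to zero as $n\to\infty$. ∎

## Appendix B: Proof of Lemma 4.2

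We may assume $h>0$.

*Upper bound.* The distance from $x+hZ$ to $2\mathbb Z$ has a density on $[0,1]$ proportional to
$$r\mapsto e^{-r^2/(2h^2)}\sum_{n\in\mathbb Z}e^{-(x+2n)^2/(2h^2)}\cosh\big(r(x+2n)/h^2\big).$$
The density of $|x'|$ is proportional to the term $n=0$. Since $|x+2n|\ge|x|$, the ratio of the first density to the second is nondecreasing in $r$. The first variable therefore stochastically dominates $|x'|$. As $\psi_{t'}$ increases on $[0,1]$,
$$\mathbb E\,\psi_{t'}(x')\le\mathbb E\,\psi_{t'}(x+hZ)=\psi_t(x).$$

*Lower bound.* Write $\pi=\pi(x,h)\le2/3$ and $\omega=t'^{-1/2}-t^{-1/2}$. Splitting according to whether $x+hZ\in[-1,1]$ gives
$$\psi_t(x)\le(1-\pi)\,\mathbb E\,\psi_{t'}(x')+\pi\psi_{t'}(1).$$
Also, $\psi_{t'}(1)-\psi_t(1)\le3\omega$, because $\sqrt{t'}\,\psi_{t'}(1)\le\sqrt t\,\psi_t(1)\le3$. Hence
$$\psi_t(x)-\mathbb E\,\psi_{t'}(x')\le9\pi\omega+3\pi\big(\psi_t(1)-\psi_t(x)\big).\tag{B.1}$$

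Put $s=h^2/t$ and $a=(1-|x|)/h$. Choose $a_\eta$ so that $\frac32r^2e^{-r^2/4}\le\eta$ for all $r\ge a_\eta$. If $s\le1/2$ and $a\ge a_\eta$, then (2.2) and (4.3) bound the last term of (B.1) by
$$3e^{-a^2/2}(e^{sa^2/2}-1)\psi_t(x)\le\eta s\,\psi_t(x)\le\big(1-(1-s)^\eta\big)\psi_t(x).$$
Otherwise, (4.3) gives
$$\psi_t(1)-\psi_t(x)\le3t^{-1/2}\min\{1,sa^2/2\}=O_\eta(st^{-1/2})=O_\eta(\omega).$$
In both cases the claim follows from (B.1). ∎

## Appendix C: Proof of Theorem 5.6

For each fixed $v\in\mathbb R^{d_e}$, the vector $Uv$ is uniform on a sphere of fixed radius, so $\|Uv\|_\infty\le D^{-1/3}$ w.h.p. In particular, the minimum of $f$ on $\mathcal X$ is w.h.p. equal to $\min g$.

*The descent.* The algorithm has the form studied above, with $m=D$, $q=x$, $z=U^Tx$, $C=A$ and $B=U^TA$. Our proofs apply unchanged to $\mathcal Z=\mathbb R^{d_e}$, except that $B$ and $C$ are now dependent.

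Let $M$ be the $D\times n$ matrix formed by the first $\lfloor\ell^3\rfloor$ embeddings, and let $\Sigma=M^TM/D$. Given $M$, the matrix $U^TM$ has the law of $\sqrt D\,H\Sigma^{1/2}$, where $H$ is a $d_e\times n$ block of a Haar orthogonal matrix.

Jiang [7] proved that if both dimensions of such a block are $o(\sqrt D)$, then the total variation distance between $\sqrt D\,H$ and a standard Gaussian matrix tends to zero. Moreover, $\mathbb E\|\Sigma-I_n\|_F^2=n(n+1)/D\to0$. By Pinsker's inequality, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I_n)$ also tends to zero in probability.

The first $\lfloor\ell^3\rfloor$ iterations can therefore be coupled w.h.p. with those of the independent model. This proves the formula for $K_1$ and, in the deceptive case, estimate (5.4).

*The waiting times.* It remains to replace Lemma 3.2, conditionally on $U$ and the current point $q$. Its upper bound uses only the marginal laws of $B$ and $C$, so it still holds. Its lower bound is needed only when $h\to0$, $h\ge1/\ell$ and $V(q,h)=o(h^{-2})$.

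Fix $\delta>0$. Choose $v$ with $\|v\|<\Delta+\delta$, and $\eta\in(0,\delta)$, such that $O$ contains the closed ball of radius $\eta$ about $z+v$. We may assume $\|Uv\|_\infty\le D^{-1/3}$. Define
$$F=\{\xi\in\mathbb R^D:\ q+Uv+h\xi\in\mathcal X,\ \|U^T\xi\|\le\eta/h\}.$$

For standard Gaussian $\xi$, the $j$th box constraint in $F$ fails with probability at most $\min\{2/3,\ 3\pi(q_j,h)+D^{-2}\}$. Indeed, the shift changes the Gaussian tail at $u_j/h$ by a factor $1+o(1)$ when $u_j/h\le\ell$, and the failure probability is below $D^{-2}$ otherwise. Thus
$$\mathbb P[\xi\in F]\ge e^{-6V(q,h)-1}-e^{-(\eta^2-o(1))/(2h^2)}=e^{-o(h^{-2})}.$$

If $Ae_1-Uv/h\in F$, then $y=he_1$ is feasible and $z+By\in O$. Shifting the Gaussian density shows that this event has probability at least
$$\mathbb P[\xi\in F]\,\exp\Big(-\frac{\|v\|^2+2\eta\|v\|}{2h^2}\Big).$$
Letting $\delta\to0$ gives $\tau\ge e^{-(\Delta^2+o(1))/(2h^2)}$. The proofs of Corollary 3.3 and of the formula for $K_2$ now apply as before. ∎
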